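# Optimal estimation of thresholds in high-dimensional threshold auto-regressive models without sparse regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for the thresholds of a high-dimensional threshold auto-regressive (TAR) model require very sparse transition matrices. Their error bounds grow with the sparsity, the dimension and the number of thresholds. We propose a polynomial-time, three-step procedure that allows dense transition matrices, heavy tails and self-exciting switching, provided that the second moments of the regressors vary smoothly with the switching variable. It recovers the number $m_0$ of thresholds. It locates jumps of size $\nu$ with error of order $(1+\nu^{-2})\log(2m_0)/n$, both in sparse models and in broad classes of dense ones. This rate involves neither dimension nor sparsity, and we show that it is minimax optimal. At a threshold where a self-exciting model is continuous, the same procedure attains the optimal rate $n^{-1/3}$. We verify our assumptions, with dimension-free constants, for contractive first-order Gaussian self-exciting models.

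**Keywords and phrases:** Non-linear time series, high-dimensional time series, threshold estimation, minimax rate.

## 1. Introduction

The TAR model of Tong and Lim [19] describes a time series whose linear dynamics switch when an observed variable crosses one of several thresholds. Its theory is well developed in fixed dimension. Least squares estimates a threshold at rate $1/n$ when the regression function jumps there [2, 14], and Chan et al. [3] handle an unknown number of thresholds by a lasso method. If the regression function may be continuous at the threshold, the rate drops to $n^{-1/3}$ [9, 10].

Much less is known when the number $p$ of components is large. To our knowledge, the best result for high-dimensional TAR models with an unknown number of thresholds is Theorem 2 of Zhang, Safikhani, Tank and Shojaie [24]. Suppose there are $K$ lags, $m_0$ thresholds at spacing $\Delta$, and $d^*$ non-zero coefficients in all regimes together. Their Assumptions A4 and A6 force

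$$
n\Delta\gg m_0^2\,d^{*5}\log^3(p^2K),\qquad \text{error bound}\gg \frac{m_0\,d^{*5}\log^3(p^2K)}{n}. \tag{1}
$$

Thus, when $p\ge n$, almost every equation must be white noise.

Related results concern regression. For one threshold and $s$ non-zero coefficients, Lee et al. [13] and Li and Yan [15] obtain the rate $s\log p/n$. Lee et al. [12] reach $1/n$ for one threshold in sparse quantile regression with independent data, and Xu et al. [21] obtain dimension-free rates for change points in sparse regression. Cho et al. [4] dispense with sparsity for change points by scanning covariances between response and regressors, and Cho and Li [5] extend this to heavy tails. These last two results have dimension-dependent rates. They also assume that the regressors have the same covariance in every segment, which generally fails across the regimes of a TAR model.

In this paper, we replace the error bound in (1) by the minimax rate $\log(2m_0)/n$, under much weaker growth conditions. This is a special case of a finite-sample theorem in which detection depends only on the coefficients that *change*. The transition matrices themselves may be dense, with $p\gg n$. The theorem also covers continuous thresholds, at which no estimator can satisfy the bound stated in [24]. In exchange, we impose a smoothness condition and a variance condition on the regressors that are not assumed in [24].

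There are two main challenges. The first is that the law of the regressors depends on the switching variable, and this dependence cannot be regressed out when the matrices are dense. We use the fact that the dependence is smooth, whereas a threshold creates a singularity. High-order differences of local moments remove the former and retain the latter. Thresholds are also treated as discontinuities in [22], and differences of local sums are used for piecewise polynomials in [6].

The second challenge is to avoid logarithmic losses when ordering by the switching variable destroys the time structure. We project onto a learned direction, as in [20, 5], and then repeatedly halve the search window. Only a bounded number of deterministic intervals matter at each scale, so no maximal inequality is needed.

Section 2 defines the model and Section 3 the procedure. Section 4 states the results, Section 5 discusses tuning, and Section 6 concludes. Proofs are in the Appendix.

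## 2. Multivariate TAR formulation

We observe $(x_t,Y_t,z_t)$ for $t=1,\dots,n$, with $n\geq 2$. Here $x_t\in\mathbb R^p$, $Y_t=(x_{t-1}^\top,\dots,x_{t-K}^\top)^\top$, and

$$
x_t=A^{(j)}Y_t+\epsilon_t\quad\text{if } r_{j-1}<z_t\le r_j,\qquad j=1,\dots,m_0+1. \tag{2}
$$

We set $r_0=-\infty$ and $r_{m_0+1}=\infty$. The finite thresholds lie in a known interval $[-L,L]$. Put $\mathcal U=[-L-1,L+1]$ and $\Delta=1\wedge\min_j(r_j-r_{j-1})$, and let $A(u)$ be the matrix in force when $z_t=u$.

We call the model *self-exciting* if $z_t$ is a coordinate of $Y_t$. In that case, let $X_t$ be $Y_t$ with this coordinate replaced by $1$, and let $R(u)$ be the identity matrix with the corresponding diagonal entry replaced by $u$. Otherwise let $X_t=Y_t$ and $R(u)=I$. In both cases $Y_t=R(z_t)X_t$, and $R$ has a constant derivative $\dot R$. Define

$$
D_j=A^{(j+1)}-A^{(j)},\qquad \nu_j=\|D_jR(r_j)\|_F,\qquad \lambda_j=\|D_j\dot R\|_F .
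$$

Thus $\nu_j$ measures the jump of the regression function at $r_j$, and $\lambda_j$ the change in its slope in $z_t$. If the model is not self-exciting, then $\nu_j=\|D_j\|_F$ and $\lambda_j=0$. In all cases,

$$
\nu_j\ge (1\wedge|r_j|)\|D_j\|_F,\qquad \nu_j\ge|r_j|\lambda_j,\qquad \|D_j\|_F\le\nu_j+\lambda_j. \tag{3}
$$

Let $s_j\ge1$ be the number of non-zero entries of $D_j$, and $\mathcal R_j$ its set of non-zero rows. Let $d_{l,j}$ be the number of non-zero entries in row $l$ of $A^{(j)}$, so that $d^*=\sum_{l,j}d_{l,j}$. All these quantities may depend on $n$.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. The matrix $Q_{\mathcal R}$ consists of the rows of $Q$ in $\mathcal R$, and $e_l$ is a coordinate vector.

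## 3. Moment-based estimation of high-dimensional TARs

Let $z_t$ have density $f$, and define

$$
G(u)=f(u)\,\mathbb E(X_tX_t^\top\mid z_t=u),\qquad M(u)=f(u)\,\mathbb E(x_tX_t^\top\mid z_t=u).
$$

With martingale difference noise, $M(u)=A(u)R(u)G(u)$. If $G$ is smooth, then $M$ is smooth except at the thresholds.

The procedure uses an integer $k\ge2$, a bin width $H$ and a confidence level $\delta\in[1/n,1/2]$. Set

$$
\ell=\log(npK),\qquad \alpha=\sqrt{\ell/(nH)}+H^k,\qquad \tau=C_\tau\alpha,
$$

where $C_\tau$ is a constant.

### 3.1. Local moments

For $h>0$, define bins, bin averages and $k$-th differences by

$$
I_i^h=(ih,(i+1)h],\qquad [F]_i^h=\frac1h\int_{I_i^h}F,\qquad \nabla a_i=\sum_{l=0}^k(-1)^l\binom kl a_{i-l}.
$$

We estimate expectations by medians of means (see [16]). Given an integer $g$, let $N=\lfloor n/(4g)\rfloor$ and form the $g$ time blocks $\{2bN+1,\dots,(2b+1)N\}$, $b=0,\dots,g-1$.

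Let $\operatorname{med}_1$ be the entrywise median of the block averages, with $g=g_1=\lceil3\ell\rceil$ and block length $N_1$. Define $\operatorname{med}_2$ in the same way after reversing time, with $g=g_2$ specified below and block length $N_2$. The two operations use different halves of the sample. Put

$$
\hat M_i=\operatorname{med}_1\big(H^{-1}\mathbf 1\{z_t\in I_i^H\}x_tX_t^\top\big),\qquad 
\hat G_i=\operatorname{med}_1\big(H^{-1}\mathbf 1\{z_t\in I_i^H\}X_tX_t^\top\big).
$$

### 3.2. Step 1: threshold detection

Among the indices $i$ with $I_{i-k}^H,\dots,I_i^H\subset\mathcal U$, flag those with $\|\nabla\hat M_i\|_\infty>\tau$. Split the ordered list of flagged indices at every gap larger than $k$. Let $\hat m$ be the number of resulting clusters. If $\hat m=0$, stop.

### 3.3. Step 2: reduction to a scalar series

Obtain $T_i$ by soft-thresholding the entries of $\nabla\hat M_i$ at level $\tau$. Let $\hat\imath_j$ maximize $\|T_i\|_F$ over the $j$-th cluster, and put $B_j=T_{\hat\imath_j}/\|T_{\hat\imath_j}\|_F$.

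We also compute a pilot matrix. Its only purpose is to reduce variance, and it need not be consistent. Let $w_1,\dots,w_k$ satisfy $\sum_lw_l\int_{-l}^{1-l}Q=Q(0)$ for all polynomials $Q$ of degree less than $k$. Such weights exist because a polynomial with $k$ vanishing bin averages has $k$ roots. Put

$$
M^\circ=\sum_{l=1}^kw_l\hat M_{\hat\imath_j-k-l},\qquad G^\circ=\sum_{l=1}^kw_l\hat G_{\hat\imath_j-k-l}.
$$

Row $l$ of the pilot $\tilde A_j$ is $a^\top$, where $(a,v)$ solves the convex program

$$
\min v\quad\text{subject to}\quad \|a\|_1\le v,\quad \|a\|\le C_0(L+1),\quad \|M^{\circ\top}e_l-G^\circ a\|_\infty\le\tau(1+v). \tag{4}
$$

Here $C_0$ is the constant of Section 4. This is a version of the selector of Rosenbaum and Tsybakov [18].

### 3.4. Step 3: threshold refinement

Let $g_2=\lceil\log(\hat m/\delta)\rceil$, $V=\lceil\log_2n\rceil$ and $h_v=2^{-v}H$. For each $j$, form

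$$
y_t=(x_t-\tilde A_jX_t)^\top B_jX_t,\qquad \hat y_{v,i}=\operatorname{med}_2\big(h_v^{-1}\mathbf 1\{z_t\in I_i^{h_v}\}y_t\big).
$$

Start from $\hat\imath^{(0)}=\hat\imath_j$. For $v=1,\dots,V$, let $\hat\imath^{(v)}$ maximize $|\nabla\hat y_{v,i}|$ over $|i-2\hat\imath^{(v-1)}|\le2k$. The final estimate is $\hat r_j=\hat\imath^{(V)}h_V$.

All three steps run in polynomial time.

## 4. Theoretical properties

We make the following assumptions, for a constant $C_0\ge1$.

**Assumption B1.** *The process $(x_t,Y_t,z_t)$ is strictly stationary, with $\beta$-mixing coefficients $\beta(\cdot)$, and $\max_j\|A^{(j)}\|\le C_0$. With $\mathcal F_t=\sigma(x_i,z_{i+1}:i\le t)$,*
$$\mathbb E(\epsilon_t\mid\mathcal F_{t-1})=0,\qquad \mathbb E(\epsilon_t\epsilon_t^\top\mid\mathcal F_{t-1})\preceq C_0I.$$

**Assumption B2.** *On $\mathcal U$, the function $G$ has $k$ continuous derivatives, $\|G^{(i)}(u)\|\le C_0$ for $0\le i\le k$, and $G(u)\succeq C_0^{-1}I$.*

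**Assumption B3.** *For all unit vectors $a,b$, intervals $I\subset\mathcal U$, measurable $\phi$ with $|\phi|\le\mathbf 1_I$, and $N\ge1$,*
$$\operatorname{Var}\Big(\sum_{t=1}^N\phi(z_t)(a^\top X_t)(b^\top X_t)\Big)\le C_0N|I|.$$

None of these assumptions involves sparsity or exponential tails. For example, B3 holds if $f(u)\mathbb E\{(a^\top X_t)^4\mid z_t=u\}$ is uniformly bounded and the $\rho$-mixing coefficients have a bounded sum. Conditions of this kind are used in fixed dimension in [8].

The assumptions also follow from the dynamics alone in the *Gaussian self-exciting model*

$$
K=1,\quad z_t=x_{t-1,1},\quad \epsilon_t=\Sigma_j^{1/2}\eta_t\ \text{ in regime } j,\quad \|A^{(j)}\|\le\rho<1,\quad c_\Sigma^{-1}I\preceq\Sigma_j\preceq c_\Sigma I, \tag{5}
$$

where the $\eta_t$ are i.i.d. $N(0,I)$. Lemma 8 in Appendix 4 shows that B1–B3 then hold for every $k$, with $C_0$ independent of $p$ and $m_0$, and that $\beta(N)\le Cpe^{-cN}$.

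The quality of the pilot enters our main result through

$$
b_j=\sum_{l\in\mathcal R_j}\min(1,d_{l,j}^2\alpha^2)\le|\mathcal R_j| .
$$

**Theorem 1.** *Suppose B1–B3 hold, and let $C_\tau$ be sufficiently large in terms of $(C_0,k,L)$. There are positive constants $c_*,C_*,C'$, depending only on $(C_0,k,L,C_\tau)$, with the following property. If*

$$
\ell/n\le H\le c_*\Delta\qquad\text{and}\qquad \nu_j+H\lambda_j\ge C_*\sqrt{s_j}\,\alpha\quad\text{for all } j\le m_0, \tag{6}
$$

*then, with probability at least $1-\delta-C'/n-2g_1\beta(N_1)$, we have $\hat m=m_0$ and the following bounds.*

*(a) For every $j$ with $\nu_j\ge C_*H\lambda_j$,*
$$
|\hat r_j-r_j|\le C'\Big(1+\frac{1+b_j}{\nu_j^2}\Big)\frac{\log(m_0/\delta)}{n}. \tag{7}
$$

*(b) At most one threshold is not covered by (a). It can occur only in a self-exciting model, and it satisfies $|r_j|<C_*H$ and*
$$
|\hat r_j-r_j|\le C'\Big(\frac{(1+b_j)\log(m_0/\delta)}{n\|D_j\|_F^2}\Big)^{1/3}. \tag{8}
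$$

Whenever $b_j=O(1+\nu_j^2)$, the bound (7) has order $(1+\nu_j^{-2})\log(m_0/\delta)/n$. For arbitrary dense matrices, this happens if boundedly many equations change at $r_j$. It also happens if the average squared jump $\nu_j^2/|\mathcal R_j|$ is bounded below.

For example, take model (5) with $r_1=1$, any $A^{(1)}$ of norm at most $1/4$, and $A^{(2)}=A^{(1)}+I/4$. A small constant $H$ satisfies (6). The error is then $O(\log(1/\delta)/n)$ as soon as $n\ge C\log^2(np)$, although $d^*$ may equal $2p^2$.

In sparse models, no condition on the number of changing equations is needed.

**Corollary 2.** *Suppose B1–B3 hold with $k=2$, $m_0\geq 1$, $\min_j\nu_j$ is bounded away from zero, and $g_1\beta(N_1)\to0$. Assume*
$$
d^{*2}\ell=o(n\Delta),\qquad d^{*5}\ell^2=o(n^2),
$$
*and take $H=\min\{c_*\Delta,(\ell/n)^{1/5}\}$. Then, with probability at least $1-\delta-o(1)$,*
$$
\hat m=m_0\qquad\text{and}\qquad\max_j|\hat r_j-r_j|\le C\,\frac{\log(m_0/\delta)}{n}.
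$$

When $\log n=O(\log p)$, both growth conditions follow from the first condition in (1). The factor $m_0d^{*5}\log^3(p^2K)$ in the error bound is replaced by $\log(m_0/\delta)$.

Our last theorem gives lower bounds. Let $\mathcal G$ be the class of stationary models (5) with $\rho=1/2$, $c_\Sigma=2$ and $L=1$.

**Theorem 3.** *Let $s\ge1$ and $0<\nu\le\sqrt s/2$. The following statements hold for every estimator.*

*(a) Let $p\ge2s+1$, $m\ge1$, $0<\delta\le1/64$ and $m\log\{m/(8\delta)\}\le n(1\wedge\nu^2)$. There is a model in $\mathcal G$ with $m_0=m$, $\Delta\ge1/(2m)$, $s_j=s$, $\nu_j=\nu$, $\lambda_j=0$ and all $d_{l,j}\le1$, under which*
$$
\mathbb P\Big(\max_j|\hat r_j-r_j|\ge\frac{(1+\nu^{-2})\log(m/\delta)}{16n}\Big)\ge\delta .
$$

*(b) Let $p$ exceed an absolute constant, $s\le p^{1/3}$, $0<\Delta\le1$ and $n\Delta\nu^2\le s\log p/120$. Then $\mathbb P(\hat m\ne m_0)\ge0.4$ under some model in $\mathcal G$ that has either no threshold, or two thresholds at distance $\Delta$ with $s_j=s$ and $\nu_j=\nu$.*

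*(c) Let $p\ge2$. There is a model in $\mathcal G$ with $m_0=d^*=1$ and $\|D_1\|_F=1/2$, under which $\mathbb P(|\hat r_1-r_1|\ge n^{-1/3}/2)\ge0.4$.*

Part (a) matches (7) in $n$, $m_0$, $\nu$ and $\delta$ whenever $b_j=O(1+\nu_j^2)$. The models in (a) satisfy this condition under (6), since $b_j\le s\alpha^2$. Part (b) concerns the signal condition and is discussed in Section 5. Part (c) is the TAR version of a known regression bound [10], and shows that the power of $n$ in (8) is optimal.

**Remark 1.** The two models used for Theorem 3(c) have $r_1=0$ and $r_1=n^{-1/3}$. Their switching variable is i.i.d. Gaussian, and their regimes are 1-dependent Gaussian processes. With $p=n$, they satisfy Assumptions A1–A6 of [24] for $\varkappa_1=\varkappa_2=2$, $\gamma_n=(\log n)^3/n$ and $\omega_n=\sqrt n$; Assumption A7 only prescribes tuning. Theorem 2 of [24] would then give error $O((\log n)^{9/2}/n)$ along both sequences, which is impossible. Hence, when thresholds may depend on $n$, that theorem needs a condition such as a lower bound on $\nu_j$. A lower bound on $\|D_j\|_F$ does not suffice.

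## 5. Tuning parameter selection

The choice $H=\min\{c_*\Delta,(\ell/n)^{1/(2k+1)}\}$ gives $\alpha\le2\sqrt{\ell/(nH)}$. For $\Delta\le(\ell/n)^{1/(2k+1)}$, the signal condition in (6) therefore follows from

$$
n\Delta\nu_j^2\ge Cs_j\log(npK).
$$

By Theorem 3(b), this is optimal up to a constant when $K=1$, $s_j\le p^{1/3}$ and $\log n=O(\log p)$. For larger $\Delta$ we lose at most a factor $(n/\ell)^{1/(2k+1)}$. In model (5) every fixed $k$ is allowed, so this loss is an arbitrarily small power of $n$.

The procedure needs an upper bound on $C_0$ and a lower bound on $\Delta$. It does not use $m_0$, the jump sizes or any sparsity level, and it need not know which case of Theorem 1 applies.

## 6. Discussion

The thresholds of a high-dimensional TAR model can be estimated at the optimal rate without consistent estimation of its transition matrices. Smoothness of the design in the switching variable takes the place of sparsity, and in Gaussian self-exciting models the innovations supply this smoothness.

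Some questions remain open. We do not know whether the term $b_j/\nu_j^2$ is necessary when many dense equations each change slightly. We have not determined the exact detection boundary for widely spaced thresholds or for very dense changes. Finally, our tuning rules involve unknown constants, and we have not studied their data-driven selection.

## Appendix

**Notations.** In Appendix 2 and Section A.1, the constants $c,C,c_1,C_1$ depend only on $(C_0,k,L)$, whereas $C'$ may also depend on $C_\tau$. We first take $C_\tau$ large, then $C_*$ large, and finally $c_*\le\min\{1/(20k),1/(2C_*)\}$ small.

Put $\sigma_j=\nu_j+H\lambda_j$ and $\mathcal N_j=[r_j-5kH,r_j+5kH]$. Under (6), this interval lies in $\mathcal U$ and contains no other threshold.

### Appendix 1: Some standard results

**(S1)** Suppose $g$ blocks of a stationary process are separated by gaps of at least $N$. Then their joint law is within $(g-1)\beta(N)$ in total variation of the product of their marginal laws [23].

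**(S2)** If $(N_1,\dots,N_m)$ are counts from one multinomial sample and the $\phi_j$ are non-negative and non-decreasing, then $\mathbb E\prod_j\phi_j(N_j)\le\prod_j\mathbb E\phi_j(N_j)$ [11].

**(S3)** Suppose a Markov chain on $\mathbb R^p$ has a transition density bounded away from zero on compact sets, and $\mathbb E(\|x_t\|\mid x_{t-1})\le\rho\|x_{t-1}\|+b$ with $\rho<1$. Then it has a unique stationary law, to which it converges in total variation from every initial law [17, Chapter 15].

### Appendix 2: Technical lemmas

**Lemma 4.** *The median of $g$ independent variables with mean $\mu$ and variance at most $v$ differs from $\mu$ by more than $t$ with probability at most $(4v/t^2)^{g/2}$.*

*Proof.* This is the usual argument [16]. We may assume $v\le t^2$. At least $g/2$ of the variables must deviate by more than $t$. Apply Chebyshev's inequality and a union bound over at most $2^g$ subsets. ∎

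**Lemma 5.** *Let $B$ and $\tilde A$ be deterministic, with $\|B\|_F=1$ and $B$ zero outside the rows $\mathcal R$. Put $y_t=(x_t-\tilde AX_t)^\top BX_t$. For $u_0\in\mathcal U$ and an interval $I\subset\mathcal U$ contained in regime $j$,*

$$
\mathbb E\big(\mathbf 1_I(z_t)y_t\big)=\int_I\big\langle B,\{A^{(j)}R(u)-\tilde A\}G(u)\big\rangle\,du,
$$
$$
\operatorname{Var}\Big(\sum_{t=1}^N\mathbf 1_I(z_t)y_t\Big)\le CN|I|\Big(1+\big\|\{A^{(j)}R(u_0)-\tilde A\}_{\mathcal R}\big\|_F^2\Big).
$$

*Proof.* On $\{z_t\in I\}$,
$$
y_t=\epsilon_t^\top BX_t+X_t^\top Q_0X_t+(z_t-u_0)X_t^\top Q_1X_t,
$$
where $Q_0=B^\top\{A^{(j)}R(u_0)-\tilde A\}$ and $Q_1=B^\top A^{(j)}\dot R$.

After multiplication by $\mathbf 1_I(z_t)$, the first term is a martingale difference. Its variance is at most $C_0\int_I\operatorname{tr}(BGB^\top)\le C_0^2|I|$. The other two terms give the stated mean.

Next, $\|Q_0\|_*\le\|\{A^{(j)}R(u_0)-\tilde A\}_{\mathcal R}\|_F$ and $\|Q_1\|_*\le C_0$. Expand both matrices in their singular value decompositions. Assumption B3 and the triangle inequality for standard deviations give the variance bound. ∎

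**Lemma 6.** *(i) If $F$ is $C^k$ on $I_{i-k}^h\cup\dots\cup I_i^h$, then $|\nabla[F]_i^h|\le h^k\sup|F^{(k)}|$.*

*(ii) Let $r\in I_{i_0}^h$, and let $F$ be $C^2$ on $[r,r+(k+1)h]$ with $|F''|\le\Gamma$. Put $F_+(u)=F(u)\mathbf 1\{u>r\}$ and $S=|F(r)|+h|F'(r)|$. Then*
$$
cS-Ch^2\Gamma\le\max_{i_0\le i\le i_0+2}|\nabla[F_+]_i^h|\le\max_{i_0\le i\le i_0+k}|\nabla[F_+]_i^h|\le CS+Ch^2\Gamma .
$$

*Proof.* A $k$-th difference of $F$ with step $h$ equals $h^kF^{(k)}$ at some intermediate point. Averaging over a bin gives (i).

The upper bound in (ii) follows from Taylor's formula. For the lower bound, write $a_i=[F_+]_i^h$, which vanishes for $i<i_0$. The differences $\nabla a_{i_0},\nabla a_{i_0+1},\nabla a_{i_0+2}$ are obtained from $a_{i_0},a_{i_0+1},a_{i_0+2}$ by a unit triangular matrix that depends only on $k$. Their largest absolute value is therefore at least $c(|a_{i_0+1}|+|a_{i_0+2}|)$.

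For some $\theta\in[1/2,3/2]$, the averages $a_{i_0+1}$ and $a_{i_0+2}$ are within $Ch^2\Gamma$ of $F(r)+\theta hF'(r)$ and $F(r)+(\theta+1)hF'(r)$, respectively. Solving for $F(r)$ and $hF'(r)$ gives the claim. ∎

For a threshold $r_j$ and a matrix $B$ with $\|B\|_F=1$, define $F_B(u)=\langle B,D_jR(u)G(u)\rangle$. By B2, on $\mathcal N_j$,

$$
|F_B|\le C\sigma_j,\qquad |F_B'|+|F_B''|\le C(\nu_j+\lambda_j),\qquad H^2|F_B''|\le CH\sigma_j. \tag{9}
$$

Let $\mathcal E$ be the event that $\|\hat M_i-[M]_i^H\|_\infty$ and $\|\hat G_i-[G]_i^H\|_\infty$ are at most $C_1\alpha$ for all bins in $\mathcal U$. Define $i_j$ by $r_j\in I_{i_j}^H$.

**Lemma 7.** *Assume (6). On $\mathcal E$, we have $\hat m=m_0$ and, for every $j$:*

*(i) $i_j\le\hat\imath_j\le i_j+k$.*

*(ii) $B_j$ is zero outside the rows $\mathcal R_j$, $\|B_j\|_1\le C\sigma_j/\tau$, and $|F_{B_j}(r_j)|+H|F_{B_j}'(r_j)|\ge c\sigma_j$.*

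*(iii) $\|\{A^{(j')}R(r_j)-\tilde A_j\}_{\mathcal R_j}\|_F^2\le C'(1+\nu_j^2+b_j)$ for $j'\in\{j,j+1\}$.*

*Proof.* Let $W_j=\{i_j,\dots,i_j+k\}$. For $i\in W_j$, put $J_i=\nabla[D_jRG\,\mathbf 1_{(r_j,\infty)}]_i^H$. For all other scanned indices, put $J_i=0$; the corresponding windows lie within one regime. The entries of each $A^{(j)}RG$ have bounded $k$-th derivatives. Hence Lemma 6(i) gives

$$
\|\nabla\hat M_i-J_i\|_\infty\le C\alpha\le\tau/2. \tag{10}
$$

Thus only indices in $\bigcup_jW_j$ can be flagged.

Fix $j$. Since $\sigma_j\le2\|D_jR(r_j)\|_F+\|D_jR(r_j+H)\|_F$, some $u^*\in\{r_j,r_j+H\}$ has $\|D_jR(u^*)\|_F\ge\sigma_j/3$. Let $B^*=D_jR(u^*)/\|D_jR(u^*)\|_F$. As $R$ is diagonal, $\|B^*\|_1\le\sqrt{s_j}$. By B2, $F_{B^*}(u^*)\ge\sigma_j/(3C_0)$.

Taylor's formula and (9) now give $|F_{B^*}(r_j)|+H|F_{B^*}'(r_j)|\ge c\sigma_j$. By Lemma 6(ii) and (9), some $i\in W_j$ has $|\langle B^*,J_i\rangle|\ge c\sigma_j$. Since $\|T_i-J_i\|_\infty\le3\tau/2$, condition (6) yields

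$$
\|T_i\|_F\ge|\langle B^*,T_i\rangle|\ge c\sigma_j-\tfrac32\tau\sqrt{s_j}\ge c\sigma_j/2. \tag{11}
$$

Each $W_j$ therefore contains a flagged index. The sets $W_j$ have diameter $k$ and are more than $k$ apart. This proves $\hat m=m_0$ and (i).

For (ii), write $T=T_{\hat\imath_j}$ and $J=J_{\hat\imath_j}$. By (10), at every non-zero entry of $T$, the entry of $J$ has the same sign and its absolute value is larger by at least $\tau/2$. The rows of $J$ outside $\mathcal R_j$ vanish, so those of $B_j$ do too. Moreover,
$$
\|T\|_F+\frac\tau2\|B_j\|_1\le\langle B_j,J\rangle\le C\sigma_j,
$$
where the last inequality uses (9). This bounds $\|B_j\|_1$. Together with (11) and the choice of $\hat\imath_j$, it also gives $\langle B_j,J\rangle\ge c\sigma_j$. The upper bound of Lemma 6(ii) and (9) complete the proof of (ii).

For (iii), let $u^\circ=(\hat\imath_j-k)H$, so that $0<r_j-u^\circ\le(k+1)H$. The $k$ bins used by the pilot lie immediately to the left of $u^\circ$, in regime $j$. By Taylor's formula and the definition of the weights,
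$$
\|M^\circ-M(u^\circ)\|_\infty\vee\|G^\circ-G(u^\circ)\|_\infty\le C\alpha\le\tau .
$$

Let $a^*=R(u^\circ)A^{(j)\top}e_l$ and $d=d_{l,j}$. Then $(a^*,\|a^*\|_1)$ is feasible in (4), so the solution satisfies $\|a\|_1\le v\le\|a^*\|_1$. It follows that
$$
\|a-a^*\|_1\le2\sqrt d\,\|a-a^*\|,\qquad \|G(u^\circ)(a-a^*)\|_\infty\le2\tau(1+\|a^*\|_1).
$$
Since $\|a^*\|_1\le C\sqrt d$, the lower bound in B2 gives $\|a-a^*\|\le Cd\tau$. The norm constraint also gives $\|a-a^*\|\le C$. Summing the squared errors over $\mathcal R_j$ yields at most $C'b_j$.

Replacing $u^\circ$ by $r_j$ changes the Frobenius error by at most $C_0(k+1)H$. Replacing $A^{(j)}$ by $A^{(j+1)}$ then changes it by at most $\nu_j$. ∎

### Appendix 3: Proof of main results

#### A.1. Proof of Theorem 1

We analyze the procedure with $g_2=\lceil\log(m_0/\delta)\rceil$, which agrees with the actual procedure when $\hat m=m_0$. If $m_0=0$, only the first half of the sample is needed.

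For small $c_*$, condition (6) implies $m_0\le n$ and $4g_1\le n$. Hence $g_2\le g_1$ and $N_i\ge n/(8g_i)$ for $i=1,2$. By (S1), we may treat all the blocks used as independent, at a cost of $2g_1\beta(N_1)$ in probability.

*The first two steps.* Each entry of a block average defining $\hat M_i$ or $\hat G_i$ has variance at most $C/(N_1H)\le C\alpha^2$. For $\hat G_i$, this is B3. For $\hat M_i$, apply Lemma 5 with $B=e_le_{l'}^\top$ and $\tilde A=0$, splitting the bin at a threshold if necessary.

There are at most $Cn(pK)^2$ entries in total. For large $C_1$, Lemma 4 gives
$$\mathbb P(\mathcal E^c)\le Cn(pK)^2e^{-g_1}\le C/n.$$
From now on we condition on the first-half blocks and assume $\mathcal E$, so that Lemma 7 applies.

*Signal and bias at each scale.* Fix $j$ and write $F=F_{B_j}$. Define $\psi(h)=\sigma_j$ in case (a), and $\psi(h)=\sigma_jh/H$ in case (b). We claim that
$$
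|F(r_j)|+h|F'(r_j)|\ge c\psi(h)\qquad\text{for } 0<h\le H.
$$
In case (b), this is immediate from Lemma 7(ii). In case (a), (9) gives $H|F'(r_j)|\le C(c_*+C_*^{-1})\sigma_j$, so Lemma 7(ii) implies $|F(r_j)|\ge c\sigma_j$.

Also by (9), $h^2|F''|\le Cc_*\psi(h)$. Define $i^{(v)}$ by $r_j\in I_{i^{(v)}}^{h_v}$. Lemma 6(ii) gives

$$
\max_{i^{(v)}\le i\le i^{(v)}+2}|\nabla[F_+]_i^{h_v}|\ge c_1\psi(h_v). \tag{12}
$$

Put $\Phi(u)=\langle B_j,\{A^{(j)}R(u)-\tilde A_j\}G(u)\rangle$. By Lemma 5, for bins in $\mathcal N_j$, the block averages defining $\hat y_{v,i}$ have mean $[\Phi+F_+]_i^{h_v}$.

The rows of $\tilde A_j$ have bounded norm. The $k$-th derivatives of both $\Phi$ and $\Phi+F$ are therefore at most $C\|B_j\|_1$ in absolute value. By Lemmas 6(i) and 7(ii), and since $\tau\ge C_\tau H^k$,

$$
|\nabla[\Phi]_i^{h_v}|\vee|\nabla[\Phi+F]_i^{h_v}|\le\frac{C\sigma_jh_v^k}{\tau}\le\frac{C\psi(h_v)}{C_\tau}\le\frac{c_1\psi(h_v)}6. \tag{13}
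$$

*One halving step.* Call level $v$ successful if $i^{(v)}\le\hat\imath^{(v)}\le i^{(v)}+k$. Level 0 is successful by Lemma 7(i). Let $\mathcal E_v$ be the event that
$$
\big|\hat y_{v,i}-[\Phi+F_+]_i^{h_v}\big|\le2^{-k}c_1\psi(h_v)/6\qquad\text{for } i^{(v)}-3k-1\le i\le i^{(v)}+4k .
$$
It involves at most $8k$ deterministic bins, all contained in $\mathcal N_j$.

Suppose level $v-1$ is successful. Then $i^{(v)}-1\le2\hat\imath^{(v-1)}\le i^{(v)}+2k$. The candidates at level $v$ therefore include $i^{(v)}$, $i^{(v)}+1$ and $i^{(v)}+2$, and they use only the bins above.

On $\mathcal E_v$, (12) and (13) show that some candidate has $|\nabla\hat y_{v,i}|\ge2c_1\psi(h_v)/3$. The window of a candidate outside $[i^{(v)},i^{(v)}+k]$ lies on one side of $r_j$. By (13), its statistic is at most $c_1\psi(h_v)/3$. Hence level $v$ is successful.

*Summing over scales.* Put $\omega^2=1+\nu_j^2+b_j$. By Lemmas 5 and 7(iii), the block averages at level $v$ have variance at most $C'\omega^2g_2/(nh_v)$. Lemma 4 gives
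$$
\mathbb P(\mathcal E_v^c)\le8k\Big(\frac{C'\omega^2g_2}{nh_v\psi(h_v)^2}\Big)^{g_2/2}.
$$
Let $h_*$ solve $nh_*\psi(h_*)^2=C''\omega^2g_2$, where $C''$ is large relative to $C'$ and $k$. The function $h\psi(h)^2$ at least doubles when $h$ doubles. Therefore
$$
\sum_{v\ge1:\,h_v\ge h_*}\mathbb P(\mathcal E_v^c)\le8k\,(C'/C'')^{g_2/2}\sum_{i\ge0}2^{-i/2}\le e^{-g_2}\le\delta/m_0 .
$$

Let $\bar v$ be the largest $v\in\{0,\dots,V\}$ with $h_v\ge h_*$, or $0$ if there is none. Except with probability $\delta/m_0$, level $\bar v$ is successful, and so $|\hat\imath^{(\bar v)}h_{\bar v}-r_j|\le kh_{\bar v}$. Whatever happens afterwards, step $v$ moves the estimate by at most $2kh_v$. Thus
$$
|\hat r_j-r_j|\le3kh_{\bar v}\le3k\max(2h_*,1/n).
$$

In case (a), $h_*\le C''\omega^2g_2/(n\nu_j^2)$. Since $g_2\le3\log(m_0/\delta)$, this gives (7).

In case (b), $\nu_j<C_*H\lambda_j$. Thus $\lambda_j>0$, and the model is self-exciting. By (3), $|r_j|<C_*H\le\Delta/2$, which can hold for at most one $j$. Moreover, $\nu_j\le\lambda_j\le2C_0$, $\|D_j\|_F\le2\lambda_j$ and $\psi(h)\ge h\lambda_j$. Hence $h_*^3\le C'(1+b_j)g_2/(n\|D_j\|_F^2)$, which gives (8).

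A union bound over $j$ completes the proof. ∎

#### A.2. Proof of Corollary 2

The choice of $H$ gives
$$\alpha^2\le\frac{4\ell}{nH}\le C\max\Big\{\frac{\ell}{n\Delta},\Big(\frac\ell n\Big)^{4/5}\Big\}.$$
Hence $d^*\alpha\to0$ and $H\to0$. Since $s_j\le d^*$ and $\lambda_j\le2C_0$, condition (6) eventually holds, and every threshold falls under case (a). Finally, $b_j\le d^{*2}\alpha^2\to0$. ∎

#### A.3. Proof of Theorem 3

In all three constructions, the coordinates other than the first are divided into *inputs* and *outputs*. The first coordinate and the inputs are independent standard Gaussian white noise. The outputs depend only on the preceding values of these coordinates and on their own independent noise.

Reveal also the first coordinate and the inputs of $x_{-1}$. Apart from independent variables with a fixed law, the data then consist of $n+1$ i.i.d. triples $(z,\xi,y)$. These are the switching variable, the lagged inputs and the outputs.

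*(a)* Take $s$ outputs, unit noise variances, and $h=\log\{m/(8\delta)\}/\{2n(1\wedge\nu^2)\}\le1/(2m)$. Let the regimes alternate between $y_l=\eta_l$ and $y_l=(\nu/\sqrt s)\xi_l+\eta_l$, for $l\le s$. Put $r_j=(j-1)/m+h\omega_j$, where the $\omega_j$ are independent and uniform on $\{0,1\}$.

Condition on the switching variables. The bit $\omega_j$ affects only the $N_j$ triples with $z\in((j-1)/m,(j-1)/m+h]$, so the $m$ testing problems are independent. By Jensen's inequality, the Hellinger affinity in problem $j$ is at least $e^{-N_j\nu^2/8}$. By Le Cam's inequality, its Bayes error is at least $e^{-N_j\nu^2/4}/4$.

The standard normal density is at most $0.4$, so
$$
\mathbb Ee^{-N_j\nu^2/4}\ge\{1-0.4h(1\wedge\nu^2)\}^{n+1}\ge e^{-2nh(1\wedge\nu^2)}=8\delta/m .
$$
By (S2), the probability of recovering all the bits is at most $(1-2\delta/m)^m\le1-\delta$. An estimator with maximal error below $h/2$ recovers all of them. Finally, $\delta\le1/64$ implies $h/2\ge(1+\nu^{-2})\log(m/\delta)/(16n)$.

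*(b)* The null model is standard Gaussian white noise. For the alternative, take $s$ outputs and assign to each its own group of $P\ge p/(2s)$ inputs. Choose one input $\pi(l)$ uniformly from group $l$, independently over $l$. With $\theta=\nu/\sqrt s$, let $y_l=\theta\xi_{\pi(l)}+\sqrt{1-\theta^2}\,\eta_l$ if $0<z\le\Delta$, and $y_l=\eta_l$ otherwise.

Condition on the switching variables, and let $N$ of them lie in $(0,\Delta]$. For one output, the product of two likelihood ratios has null expectation $(1-\theta^2)^{-N}$ if the chosen inputs agree, and $1$ otherwise. The mixture likelihood ratio therefore has second moment
$$
\Big(1+\frac{(1-\theta^2)^{-N}-1}{P}\Big)^s\le\exp\big(2p^{-1/3}e^{2N\theta^2}\big).
$$
Since $\mathbb EN\le n\Delta$, Markov's inequality gives $N\theta^2\le(\log p)/12$ with probability at least $0.9$. On this event, the second moment is at most $\exp(2p^{-1/6})$. For large $p$, the total variation distance between the null and the mixture is thus at most $0.2$. The claim follows.

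*(c)* Take one output, $y=\frac12z\mathbf 1\{z>r_1\}+\eta$, with $r_1\in\{0,h\}$ and $h=n^{-1/3}$. The Kullback–Leibler divergence between the two models is
$$
\frac{n+1}8\,\mathbb E\big(z^2\mathbf 1\{0<z\le h\}\big)\le\frac1{30}.
$$
By Pinsker's inequality, their total variation distance is below $0.2$. The claim follows. ∎

### Appendix 4: A sufficient condition for Assumptions B1–B3

**Lemma 8.** *Model (5) has a unique stationary law. Under this law, B1–B3 hold for every $k$, with $C_0$ depending only on $(\rho,c_\Sigma,k,L)$. Moreover, $\beta(N)\le Cpe^{-cN}$, with $c$ and $C$ depending only on $(\rho,c_\Sigma)$.*

The proof combines classical Kalman filter identities [1] with the weak Harris argument of Hairer et al. [7]. We give the details to show that no constant depends on $p$ or $m_0$.

*Proof. The filter.* Write $e=e_1$ and $\bar c=c_\Sigma/(1-\rho^2)$, and let $\Sigma(u)$ be the noise covariance when $z_t=u$. Let $\Theta$ be the set of pairs $\theta=(\mu,P)$ with $c_\Sigma^{-1}I\preceq P\preceq\bar cI$. Give it the metric $d(\theta,\tilde\theta)=\|\mu-\tilde\mu\|+\|P-\tilde P\|$.

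Put $\kappa=Pe/(e^\top Pe)$ and $F=A(u)(I-\kappa e^\top)$. If $x_{t-1}\sim N(\theta)$, then given $z_t=u$ we have $x_t\sim N(\mu^+,P^+)$, where

$$
\mu^+=A(u)\{\mu+\kappa(u-e^\top\mu)\}=F\mu+A(u)\kappa u,\qquad P^+=FPF^\top+\Sigma(u). \tag{14}
$$

Since $FPF^\top\preceq\rho^2\bar cI$, this update preserves $\Theta$.

Define a Markov chain $\theta_t$ by applying (14) with inputs $u_t\sim N(e^\top\mu_t,e^\top P_te)$. If $x_0\sim N(\theta_0)$, the law of $x_t$ is the mixture of $N(\theta_t)$ over this chain. The gain $\kappa$ is bounded, so for every $q\ge1$,

$$
(\mathbb E\|\mu_t\|^q)^{1/q}\le\rho^t\|\mu_0\|+C_q. \tag{15}
$$

We have $FPF^\top=P^+-\Sigma(u)\preceq\varrho^2P^+$ for a constant $\varrho\in(0,1)$. Iterating shows that a product of $t$ consecutive matrices $F$ has norm at most $C\varrho^t$, for any inputs.

For two filters with the same input, direct multiplication gives
$$
P^+-\tilde P^+=F(P-\tilde P)\tilde F^\top,\qquad 
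\mu^+-\tilde\mu^+=\tilde F(\mu-\tilde\mu)+A(u)(\kappa-\tilde\kappa)(u-e^\top\mu).
$$
Also $\|\kappa-\tilde\kappa\|\le C\|P-\tilde P\|$. Write $d_t=d(\theta_t,\tilde\theta_t)$. As long as the inputs agree, we obtain $\|P_t-\tilde P_t\|\le C\varrho^{2t}d_0$, and then

$$
d_t\le C\varrho^td_0\Big(1+\sum_{i<t}\varrho^i|u_i-e^\top\mu_i|\Big). \tag{16}
$$

*Coupling.* Run two chains, coupling their inputs maximally at each step. The two input laws at time $t$ are within $Cd_t$ in total variation. By (16), the first disagreement occurs at time $t$ with probability at most $C\varrho^td_0$.

For $\eta\in(0,1]$, put $\bar d_t=\min(1,d_t/\eta)$. Then $\mathbb E\bar d_N\le Cd_0+C\varrho^Nd_0/\eta$. Fix $\eta$ small. For all large $N$,

$$
\mathbb E\bar d_N\le\bar d_0/2\qquad\text{if }\bar d_0<1. \tag{17}
$$

Let $U_t=\|\mu_t\|+\|\tilde\mu_t\|$. By (15), for large $N$ we have $\mathbb EU_N\le(U_0+R_0)/4$, with $R_0$ independent of $N$.

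Suppose $U_0\le R_0$. While all inputs lie in $[-1,1]$, both means stay bounded, by (14) and the bound on products of the matrices $F$. At each such step, the next two inputs agree and lie in $[-1,1]$ with probability at least $c$. If this happens $N$ times, (16) gives $d_N\le C\varrho^N$. We can therefore fix a large $N$ and a constant $c_2\in(0,1)$ such that

$$
\mathbb E\bar d_N\le1-c_2\qquad\text{if }U_0\le R_0. \tag{18}
$$

Put $W_t=\{\bar d_t(1+c_2U_t/R_0)\}^{1/2}$. By the Cauchy–Schwarz inequality, (17) and (18), we have $(\mathbb EW_N)^2\le\gamma W_0^2$, where we may take

- $\gamma=(1+c_2/4)/2$ if $\bar d_0<1$;
- $\gamma=(1-c_2)(1+c_2/4)$ if $\bar d_0=1$ and $U_0\le R_0$;
- $\gamma=(1+c_2/2)/(1+c_2)$ if $\bar d_0=1$ and $U_0>R_0$.

All three values are below one. Iterating, and using (15) for the first $t\bmod N$ steps, gives

$$
\mathbb E\min(1,d_t)\le C(1+U_0)e^{-ct}. \tag{19}
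$$

*Assumptions B1 and B2.* By (S3), $x_t$ has a unique stationary law $\pi$, and B1 follows. By (15), the laws of $\theta_t$ started from $\mu_0=0$ are tight. A subsequential limit $\Lambda$ satisfies $\pi=\int N(\theta)\,d\Lambda$ and $\int\|\mu\|^qd\Lambda\le C_q^q$.

Consequently $G=\int G_\theta\,d\Lambda$, where
$$
G_\theta(u)=\varphi_\theta(u)\{P-\kappa e^\top P+m(u)m(u)^\top\}.
$$
Here $\varphi_\theta$ is the $N(e^\top\mu,e^\top Pe)$ density, and $m(u)$ is $\mu+\kappa(u-e^\top\mu)$ with its first coordinate replaced by $1$. This formula shows that, on $\mathcal U$,

$$
\|G_\theta^{(i)}\|\le C_i(1+\|\mu\|)^2,\qquad 
\|G_\theta-G_{\tilde\theta}\|\le C(1+\|\mu\|+\|\tilde\mu\|)^2\min\{1,d(\theta,\tilde\theta)\}. \tag{20}
$$

The upper bounds in B2 follow by dominated convergence.

With $\Lambda$-probability at least $1/2$, we have $\|\mu\|\le C$. For such $\theta$, for $u\in\mathcal U$ and for $a=(a_1,a_{-1})$,
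$$
a^\top G_\theta(u)a\ge c\{\|a_{-1}\|^2+(a_1+m_{-1}^\top a_{-1})^2\}\ge c\|a\|^2 .
$$
This proves the lower bound in B2.

*Assumption B3.* Let $\zeta_t=\phi(z_t)(a^\top X_t)(b^\top X_t)$, which is a function of $x_{t-1}$. Draw $\theta\sim\Lambda$ and then $x_0\sim N(\theta)$. Put $\mathcal H=\sigma(\theta,z_1,a^\top X_1,b^\top X_1)$. Given $\mathcal H$, the vector $x_0$ is Gaussian with covariance at most $P$. Hence $x_1$ is conditionally $N(\theta^*)$ for some $\theta^*=(\mu^*,P^*)\in\Theta$.

Given $\theta$ and $z_1=u\in\mathcal U$, the vector $\mathbb E(x_0\mid\mathcal H)$ is Gaussian with mean $\mu+\kappa(u-e^\top\mu)$. Its covariance has rank at most two and norm at most $\bar c$. Thus $\|\mu^*\|$, $a^\top X_1$ and $b^\top X_1$ all have conditional $L^q$ norms at most $C_q(1+\|\mu\|)$. As $\varphi_\theta$ is bounded,

$$
\mathbb E\zeta_1^2+\mathbb E\{|\zeta_1|(1+\|\mu^*\|)^3\}\le C|I|. \tag{21}
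$$

For $t\ge2$, the conditional mean $\mathbb E(\zeta_t\mid\mathcal H)$ is the expectation of $\int\phi(u)\,a^\top G_{\theta_{t-2}}(u)b\,du$ for the chain started at $\theta^*$. The mean $\mathbb E\zeta_t$ is the same expectation for the chain started from $\Lambda$. By (15), (19), (20) and the Cauchy–Schwarz inequality, they differ by at most $C(1+\|\mu^*\|)^3e^{-ct}$. With (21), this gives $|\operatorname{Cov}(\zeta_1,\zeta_t)|\le C|I|e^{-ct}$. Summing the covariances proves B3.

*Mixing.* By Pinsker's inequality, $N(\theta)$ and $N(\tilde\theta)$ are within $C\sqrt p\,\min\{1,d(\theta,\tilde\theta)\}$ in total variation. Given $x_0=x$, the law of $x_1$ is Gaussian with parameters in $\Theta$ and mean of norm at most $\|x\|$. By (19), the law of $x_t$ given $x_0=x$ is therefore within $C\sqrt p\,(1+\|x\|)e^{-ct}$ of $\pi$.

The $\beta$-mixing coefficient of a stationary Markov chain is the $\pi$-average of this distance, and $\int\|x\|\,d\pi\le C\sqrt p$. Finally, $(x_t,Y_t,z_t)$ is a function of $(x_t,x_{t-1})$, which changes the lag by only one. ∎
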